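# The Size of Networks for Projection Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valiant's projection learning algorithm learns certain nonlinear concepts attribute-efficiently, on a network with one node for each projection. It is shown that for deterministic mistake-bounded learners a number of nodes nearly linear in the number $n$ of variables is unavoidable, whatever the depth, the weights and the learning rule. If a fixed Boolean function is not a threshold function, then learning it on unknown variables with $M$ mistakes requires $\Omega(n/M^2)$ threshold or rectifier nodes. For one projective DNF of two terms the bound is $\Omega(n/M)$, which is tight to within a factor $O(\log n)$. For two-level threshold networks with fixed wiring, the tradeoff between the number of hidden nodes and their fan-in is determined for projective DNF with projections of any fixed length, up to factors polynomial in the concept size and $\log n$. The matching algorithm runs in polynomial time but is not local.

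**Keywords:** computational learning, attribute-efficient learning, projection learning, threshold networks, lower bounds

## 1. Introduction

A network that has to learn a concept may need to be much larger than one that only has to compute it. The difference matters most when the concept depends on a few variables among very many. A handful of nodes then suffices for the final hypothesis, and one may ask how many are needed along the way.

For the simplest concepts the answer is one. Littlestone's Winnow algorithm learns any fixed threshold function of a few unknown variables out of $n$, with $O(\log n)$ mistakes, on a single node (Littlestone, 1988). Valiant (1999) extended such attribute-efficient learning to a family of nonlinear concepts, the projective disjunctions. His Algorithm Y devotes a node to each projection. When the projections are single literals it has $2n$ hidden nodes, each reading all $n$ variables. When they are conjunctions of $\ell$ literals it has $\Theta(n^\ell)$ such nodes. Valiant lists a linear number of nodes among the requirements of his neuroidal architecture. We ask how far these resources can be reduced.

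Our first result is that every nonlinear concept costs nearly linearly many nodes. Let $f$ be a fixed Boolean function that is not a threshold function. A deterministic learner that learns $f$ on unknown variables with $M$ mistakes must at some point use a network of $\Omega(n/M^2)$ nodes. This holds for any depth and any real weights, even if the learner has unlimited time and memory and rebuilds the network after every example. For the projective disjunction $x_1x_2x_3\vee\bar x_1x_4x_5$ we obtain $\Omega(n/M)$. Thus, for single literals, Algorithm Y minimizes the product of nodes and mistakes on this concept to within a factor $O(\log n)$.

Our second result concerns connections. Consider two-level threshold networks that are wired before learning begins, with each hidden node reading at most $\Delta$ variables. Fix $\ell$, and take as targets the projective DNF with projections of $\ell$ literals, allowing at least $2^\ell$ terms. We show that the number of hidden nodes necessary and sufficient for deterministic attribute-efficient learning is

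$$\Phi_\ell(n,\Delta)=\max\left\{\,n\,(n/\Delta)^{\ell-1},\ (n/\Delta)^{\ell+1}\right\},\tag{1}$$

up to factors polynomial in the concept size and $\log n$. Ignoring such factors, for $\ell=1$ the fan-in of Algorithm Y can be cut from $n$ to $\sqrt n$ without adding nodes, and no further. For every $\ell\ge2$, $n$ nodes and $n^2$ wires are necessary and sufficient, where Algorithm Y uses $n^\ell$ and $n^{\ell+1}$. Our algorithm pays for these savings with a nonlocal update rule and a mistake bound that is quadratic in the concept size.

The closest earlier work concerns online learning with restricted hypotheses. Angluin (1990) introduced the adversary method that we use. Maass and Turán (1994) proved lower bounds for learning geometric concepts, including intersections of half-spaces, with hypotheses of the same form. Hanneke, Livni and Moran (2021) characterized when one class can be learned using another, and gave general upper bounds for majority votes, without regard to time or wiring. Sloan, Szörényi and Turán (2008) studied the structure and revision of projective DNF.

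Other lower bounds for sparse concepts constrain the learner's memory (Brown, Bun, & Smith, 2022) or concern the width and precision used by gradient methods (Singh, De Llanza, & Buckley, 2026). Nearly linear bounds on network size are known for computing particular functions of all $n$ variables (Gröger & Turán, 1991; Vardi et al., 2021). We know of no earlier such bound for learning a function of constantly many variables by an unrestricted rule.

## 2. Concept classes and networks

A *concept* is a function from $\{0,1\}^n$ to $\{0,1\}$. For a Boolean function $f$ of $K\le n$ variables, $C_f$ denotes the class of concepts $f(x_{i_1},\ldots,x_{i_K})$ with distinct indices.

Following Valiant (1999), a *projective disjunction* is a concept

$$c=\rho_1c_1\vee\cdots\vee\rho_mc_m\qquad\text{such that }\rho_ic=\rho_ic_i\text{ for every }i.$$

The $\rho_i$ are the *projections*. If they are mutually exclusive then the side condition is automatic. We write $P(\ell,m,k)$ for the class of *projective DNF* having at most $m$ terms, in which each $\rho_i$ is a conjunction of $\ell$ literals and each $c_i$ is a conjunction of at most $k$ literals. For example, the parity of $\ell+1$ variables is in $P(\ell,2^\ell,1)$, the projections being the settings of the first $\ell$ variables. Throughout, $\ell\ge1$ is a constant.

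We write $[\,\cdot\,]$ for the truth value of a condition. A *threshold function* has the form $[L(x)>0]$ with $L$ affine. Its product with a conjunction of literals is again a threshold function, since we may subtract from $L$ a large multiple of the number of false literals.

A *network* is a sequence of nodes. Each node forms an affine combination $u$ of the variables and of earlier nodes, with arbitrary real coefficients. It outputs $[u>0]$ if it is a *threshold* node and $\max(u,0)$ if it is a *rectifier*. The last node is a threshold node and gives the value of the network.

A *two-level wiring* is a list $S_1,\ldots,S_H$ of sets of variables. In a hypothesis on this wiring, hidden node $v$ computes any threshold function of $S_v$. The output is $[G(x)>0]$, where $G$ is any affine combination of the hidden nodes and the variables. The wiring has *fan-in* $\Delta$ if $|S_v|\le\Delta$ for all $v$, and it has $\sum_v|S_v|$ *wires*. The fan-in of the output node is not restricted.

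Algorithm Y learns $P(\ell,m,k)$ with $O(mk\log n)$ mistakes, on a two-level wiring with one hidden node for each possible projection (Valiant, 1999, Corollary 4.2). We read the algorithm as training its output node on the values that were used for the prediction.

A *$(d,W)$-representation* of $c$ is a multilinear polynomial $Q$ of degree at most $d$ such that $Q\ge1$ where $c=1$, $Q\le-1$ where $c=0$, and $\|Q\|\le W$. Here $\|Q\|$ is the sum of the magnitudes of the coefficients. A conjunction of $k$ literals has a $(1,4k+1)$-representation, namely one minus twice the number of false literals.

Valiant observed that disjoint projections can be handled by recoding the input with products. The same is true when the projections overlap.

**Lemma 2.1.** *Let $c$ be a projective disjunction of $m$ terms whose projections are conjunctions of $\ell$ literals. If each $c_i$ has a $(1,w)$-representation $Q_i$, then $c$ has an $(\ell+1,\,2^{\ell+1}mw+1)$-representation.*

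**Proof:** Take the multilinear form of $Q=2\sum_i\rho_iQ_i-1$. If $c(x)=1$ then some $\rho_i(x)=1$, and $Q_i(x)\ge1$ for every such $i$. If $c(x)=0$ then every $\rho_i(x)Q_i(x)\le0$. Finally, $\|\rho_i\|\le2^\ell$. □

## 3. Mistake-bounded learning

A *learner* holds a hypothesis, uses it to classify the next example, is told the correct label, and may then choose a new hypothesis. It has *mistake bound* $M$ for a class $C$ if it errs at most $M$ times on every sequence labelled by a member of $C$. Learners are deterministic unless stated otherwise. Our lower bounds restrict only the form of the hypotheses.

Given concepts $c_1,\ldots,c_N$ and a label $b$, we call an example $x$ *$(b,t)$-agreed* if $c_i(x)\ne b$ for at most $t$ indices $i$. The following is an instance of the method of approximate fingerprints (Angluin, 1990).

**Lemma 3.1.** *Let a learner have mistake bound $M$ for a class containing $c_1,\ldots,c_N$. Suppose that for every hypothesis $h$ available to it there are a label $b$ and a $(b,t)$-agreed example $x$ with $h(x)\ne b$. Then $(M+1)t\ge N$.*

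**Proof:** Suppose that $(M+1)t<N$. In each of $M+1$ rounds present such an $x$ for the current hypothesis, with label $b$. Each round excludes at most $t$ of the $c_i$. Hence some $c_i$ is consistent with the whole sequence, on which the learner makes $M+1$ mistakes. □

Up to constant factors, the lemma and the bounds derived from it extend to randomized learners that change state only after a mistake. To see this, suppose that $(M+1)t\le N/2$. List all the agreed examples with their labels, and repeat the list $M+1$ times. For any fixed coin tosses the learner errs in every pass. At least half of the $c_i$ are consistent with its first $M+1$ mistakes, and for these it makes the same mistakes on the sublist consistent with $c_i$. Hence one of the $N$ fixed sublists forces $M+1$ mistakes with probability at least $1/2$.

The bounds do not extend to the PAC model, where it suffices to output a consistent member of the class.

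## 4. The number of nodes

Let $f$ be a function of $K$ variables. We arrange $KN$ of the variables in $K$ rows and $N$ columns, set any others to zero, and let $c_i$ be $f$ applied to column $i$. We shall show that a small network cannot tell whether nearly all of the $c_i$ are true or nearly all are false.

Write $x^j\in\{0,1\}^N$ for row $j$. A *box* is a set $A_1\times\cdots\times A_K$, where $A_j$ is a set of values for $x^j$. The first lemma is the halving argument of Gröger and Turán (1991), applied to $K$ parts in place of two.

**Lemma 4.1.** *Let $\mu_1,\ldots,\mu_K$ be probability distributions on $\{0,1\}^N$. For any network of at most $H$ nodes there is a box on which all the threshold nodes are constant, and for which $\mu_j(A_j)\ge2^{-H}$ for every $j$.*

**Proof:** Start with the whole domain and treat the nodes in order. We maintain that each node already treated is an affine function of the variables on the current box. The next node then forms a combination $u=\theta+\sum_jL_j(x^j)$ with each $L_j$ linear. Let $\tau_j$ be a median of $L_j$ under $\mu_j$ conditioned on $A_j$.

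If $\theta+\sum_j\tau_j>0$, intersect every $A_j$ with $\{L_j\ge\tau_j\}$, so that $u>0$ on the new box. Otherwise intersect every $A_j$ with $\{L_j\le\tau_j\}$, so that $u\le0$. In either case a threshold node becomes constant, a rectifier becomes affine, and each $A_j$ keeps at least half its measure. □

Let $\Pi_b\subseteq[0,1]^K$ be the convex hull of $f^{-1}(b)$. It consists of the means of the distributions supported on $f^{-1}(b)$. The next lemma finds agreed examples in any large box. Its proof adapts the sequential coupling of Marton (1986).

**Lemma 4.2.** *Let $\alpha\in\Pi_b$, and let $\mu_j$ be the distribution of $N$ independent bits of mean $\alpha_j$. Every box with $\mu_j(A_j)\ge2^{-H}$ for all $j$ contains a $(b,t)$-agreed example, where*

*(i) $t=K\sqrt{NH}$ in general, and*

*(ii) $t=KH/\delta^2$ if $\Pi_b$ contains the cube $\alpha+[-\delta,\delta]^K$ for some $\delta>0$.*

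**Proof:** Let $\nu_j$ be $\mu_j$ conditioned on $A_j$. We generate a random example column by column. Let $\beta_{ij}$ be the probability under $\nu_j$ that bit $i$ is 1, given the bits already generated in row $j$. Column $i$ will be drawn from a distribution with mean $\beta_i=(\beta_{i1},\ldots,\beta_{iK})$.

However that distribution is chosen, the next bit of row $j$ has conditional mean $\beta_{ij}$, which depends only on the earlier bits of that row. Hence row $j$ has distribution $\nu_j$, and the example lies in the box.

The relative entropy of $\nu_j$ with respect to $\mu_j$ is $\ln(1/\mu_j(A_j))\le H\ln2$. By the chain rule it equals the sum over $i$ of the expected relative entropy of a bit of mean $\beta_{ij}$ with respect to a bit of mean $\alpha_j$. Pinsker's inequality bounds each of these below by $2\,\mathbf E(\beta_{ij}-\alpha_j)^2$. Hence

$$\sum_{i=1}^N\mathbf E\,(\beta_{ij}-\alpha_j)^2\le H\qquad\text{for every }j.\tag{2}$$

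For (i), first draw column $i$ from a distribution on $f^{-1}(b)$ with mean $\alpha$. If $\beta_{ij}>\alpha_j$, change bit $j$ from 0 to 1 with conditional probability $(\beta_{ij}-\alpha_j)/(1-\alpha_j)$. Act symmetrically if $\beta_{ij}<\alpha_j$. The column now has mean $\beta_i$, and it was altered with probability at most $\sum_j|\beta_{ij}-\alpha_j|$. By (2) and the Cauchy–Schwarz inequality, the expected number of altered columns is at most $K\sqrt{NH}$.

For (ii), if $|\beta_{ij}-\alpha_j|\le\delta$ for all $j$ then $\beta_i\in\Pi_b$, and we draw the column from a distribution on $f^{-1}(b)$ with mean $\beta_i$. Otherwise we draw its bits independently. By (2) and Markov's inequality, the expected number of columns of the second kind is at most $KH/\delta^2$.

In both cases some outcome does no worse than the expectation. □

**Theorem 4.3.** *Let $f$ be a function of $K$ variables that is not a threshold function. If a deterministic learner has mistake bound $M$ for $C_f$, and its hypotheses are networks of at most $H$ nodes, then*

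$$H(M+1)^2\ge\lfloor n/K\rfloor/K^2.$$

**Proof:** Let $N=\lfloor n/K\rfloor$. If $\Pi_0$ and $\Pi_1$ were disjoint then a hyperplane would separate them strictly, and $f$ would be a threshold function. So there is a point $\alpha\in\Pi_0\cap\Pi_1$. Define the $\mu_j$ from $\alpha$ as in Lemma 4.2.

For any hypothesis, Lemma 4.1 gives a box on which it has a constant value, say $1-b$. By Lemma 4.2(i) this box contains a $(b,K\sqrt{NH})$-agreed example. Lemma 3.1 now gives $(M+1)K\sqrt{NH}\ge N$. □

**Corollary 4.4.** *Fix a Boolean function $f$. If $f$ is a threshold function then $C_f$ can be learned with $O(\log n)$ mistakes on one node. Otherwise every deterministic learner with $(\log n)^{O(1)}$ mistakes needs $n/(\log n)^{O(1)}$ nodes, and $O(n)$ nodes suffice for $O(\log n)$ mistakes.*

**Proof:** The first assertion is due to Littlestone (1988), and the lower bound is Theorem 4.3. Hanneke et al. (2021) show that a class of Littlestone dimension $L$ and dual VC dimension $V^*$ can be learned with $O(L)$ mistakes using majority votes of $O(V^*)$ of its members. Here $L\le\log_2|C_f|\le K\log_2n$ and $V^*\le n$, and each member is a network of constant size. □

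For some projective DNF the two hulls share an interior point, and the exponent of $M$ improves. Let

$$f^*=x_1x_2x_3\vee\bar x_1x_4x_5.$$

Taking $x_1$ and $\bar x_1$ as the projections shows that $C_{f^*}\subseteq P(1,2,2)$.

**Theorem 4.5.** *If a deterministic learner has mistake bound $M$ for $C_{f^*}$, and its hypotheses are networks of at most $H$ nodes, then*

$$H(M+1)\ge\lfloor n/5\rfloor/1280.$$

*Conversely, for every integer $1\le s\le n$ this class can be learned with $2s+1$ nodes and $O((n/s)\log n)$ mistakes.*

**Proof:** Let $\alpha=(\frac12,\frac58,\frac58,\frac58,\frac58)$ and $\delta=\frac1{16}$. We claim that every $\beta\in\alpha+[-\delta,\delta]^5$ lies in both hulls. Let $x_1$ have mean $\beta_1$. Each of the events $x_1=1$ and $x_1=0$ has probability at most $\frac9{16}$, while $\beta_2,\ldots,\beta_5\in[\frac9{16},\frac{11}{16}]$.

To force $f^*=1$, set $x_2=x_3=1$ when $x_1=1$, and set $x_4=x_5=1$ when $x_1=0$. Each of these four bits is forced to 1 with probability at most $\frac9{16}$. It can therefore be defined on the remaining event so as to have the required mean.

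To force $f^*=0$, set a random one of $x_2,x_3$ to 0 when $x_1=1$, and a random one of $x_4,x_5$ to 0 when $x_1=0$. Each bit is forced to 0 with probability at most $\frac9{32}<\frac5{16}$, so again its mean can be met.

The lower bound follows as in Theorem 4.3, using Lemma 4.2(ii) with $t=5H/\delta^2=1280H$.

For the converse, divide the variables into $\lceil n/s\rceil$ groups of size at most $s$. Run Algorithm Y with the literals of one group as its projections. Whenever it exceeds its $O(\log n)$ mistake bound, restart it with the next group. It never leaves the group containing the variable that plays the role of $x_1$. □

## 5. Sparse structures

We now fix a two-level wiring in advance and limit its fan-in. The term $(n/\Delta)^{\ell+1}$ in (1) is the cost of representing the targets, and follows from the parity argument of Minsky and Papert (1969). The other term is a cost of learning them, and it dominates when $\Delta>\sqrt n$.

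**Theorem 5.1.** *Let $n\ge\ell+1$. Suppose that a deterministic learner on a fixed two-level wiring $S_1,\ldots,S_H$ has mistake bound $M$ for the parities of $\ell+1$ variables. Put*

$$N=\lfloor(n-\ell+1)/2\rfloor,\qquad h_0=\frac{N}{2^{\ell+2}(M+1)^2}.$$

*Then*

*(i) every set of $\ell+1$ variables is contained in some $S_v$, and*

*(ii) every set of $\ell-1$ variables is contained in $S_v$ for at least $h_0$ nodes $v$.*

*Consequently, if the fan-in is $\Delta\le n$, then*

$$H\ge\max\{h_0(n/\Delta)^{\ell-1},\ (n/\Delta)^{\ell+1}\}.$$

*If $\ell\ge2$ there are at least $nh_0$ wires, whatever the sizes of the $S_v$.*

**Proof:** (i) Suppose that a set $U$ of $\ell+1$ variables lies in no $S_v$. Set the other variables to zero, and write $|z|$ for the number of ones in an assignment $z$. For any hypothesis, each term of $G$ is independent of some variable of $U$. Hence $\sum_z(-1)^{|z|}G(z)=0$, where $z$ ranges over the assignments to $U$. If the hypothesis computed the parity of $U$ then this sum would be negative. So every hypothesis errs somewhere on that target, and no finite mistake bound is possible.

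(ii) If $\ell=1$ the claim is that $H\ge h_0$. By (i) we have $H\ge1$, so Theorem 4.3 gives $2H\ge H+1\ge N/(4(M+1)^2)$.

Now let $\ell\ge2$. Let $Z$ be a set of $\ell-1$ variables, and let $h$ be the number of nodes with $Z\subseteq S_v$. Arrange $2N$ other variables in two rows $u=(x^1,x^2)$, setting any remaining variable to zero. Writing $z$ for the assignment to $Z$, consider the targets

$$c_i(z,u)=|z|+x^1_i+x^2_i\pmod 2,\qquad 1\le i\le N.$$

Fix a hypothesis and define

$$\Psi(u)=\sum_z(-1)^{|z|}G(z,u).$$

A term of $G$ that omits a variable of $Z$ contributes zero to $\Psi$. A term that is itself a variable of $Z$ contributes a constant. Each of the $h$ remaining terms yields one threshold function of $u$ for each $z$, making $H'=2^{\ell-1}h$ functions in all. Apply Lemma 4.1 to these, with $\mu_1,\mu_2$ uniform. On the resulting box $\Psi$ is constant.

The point $(\frac12,\frac12)$ lies in both hulls of the exclusive-or. By Lemma 4.2(i), for $b=0$ and $b=1$ the box contains a point $u_b$ in which all but $t=2\sqrt{NH'}$ columns have exclusive-or equal to $b$. Then each example $(z,u_b)$ is $(|z|+b\bmod2,\ t)$-agreed.

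If the hypothesis gave the agreed label to all these examples, we would have $\Psi(u_0)<0<\Psi(u_1)$, which is impossible. Lemma 3.1 therefore applies. It gives $H'\ge N/(4(M+1)^2)$, and so $h\ge h_0$.

For the consequences, note that a node contains at most $\binom\Delta j$ sets of size $j$, and that $\binom nj/\binom\Delta j\ge(n/\Delta)^j$ for $j\le\Delta$. If $\ell\ge2$ then every variable belongs to some set $Z$, and so is read by at least $h_0$ nodes. □

For the upper bound we shall maintain a polynomial of degree $d=\ell+1$ by multiplicative updates, and approximate it by a sample of about $n$ monomials. The difficulty is that one wiring must accommodate every sample that can arise. Until the end of Theorem 5.4, $d\ge2$ is fixed, $n\ge d$, and constants may depend on $d$.

Let $1\le q\le n$ be an integer, and put $\kappa=1/(d\,2^{d+2})$ and $D=\lceil3\kappa^{-1}\log_2n\rceil$. We need a bipartite multigraph that joins each variable by $D$ edges to a set of $q$ *blocks*, with the following properties.

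(a) Every block has at most $8Dn/q$ edges.

(b) For every set $B$ of at most $\kappa q/8$ blocks, at most $|B|$ variables have more than $\kappa D$ edges into $B$.

Choose the edges independently and uniformly. A binomial variable of mean at most $a/8$ reaches $a$ with probability at most $(e/8)^a\le2^{-a}$. Hence the probability that (a) or (b) fails is at most

$$q\,2^{-8D}+\sum_{r\ge1}q^rn^{r+1}2^{-\kappa D(r+1)}\le n^{-23}+\sum_{r\ge1}n^{-r-2}<\frac13.$$

Fix a graph with both properties. Call a set of tuples *$\Lambda$-spread* if, for every set $I$ of positions (including the empty set), at most $\Lambda q^{-|I|}$ of the tuples take any prescribed values on $I$. The same definition applies to weighted tuples, with total weight in place of number. The next lemma is similar in spirit to the use of extractors for distributed compression (Zimand, 2017).

**Lemma 5.2.** *Let $1\le d'\le d$, and let $E$ be a nonempty $\Lambda$-spread set of $d'$-tuples of variables. Each tuple can be assigned a $d'$-tuple of blocks, adjacent to it position by position, so that no tuple of blocks is used more than $O(\Lambda q^{-d'}\log(2|E|))$ times.*

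**Proof:** First consider weights on the variables, with total $w\le A$ and each at most $A/q$. Let every variable divide its weight equally among its edges. Call a block *overloaded* if it receives more than $(8/\kappa)A/q$.

The set $B$ of overloaded blocks has $|B|\le\kappa qw/(8A)\le\kappa q/8$. The exceptional variables of (b) therefore have total weight at most $|B|A/q\le\kappa w$. The other variables send at most $\kappa w$ into $B$. So the overloaded blocks receive at most $2\kappa w$.

Now give every tuple of $E$ weight 1, and treat the positions $j=1,\ldots,d'$ in turn. At step $j$, divide each current piece of a tuple into $D$ equal pieces, one for each edge of its $j$th entry. In each new piece, replace that entry by the block at the end of the edge.

Suppose that the pieces were $\Lambda'$-spread before the step. For every $I$ not containing $j$, and every choice of values on $I$, apply the observation above to position $j$ of the pieces having those values. Its hypotheses hold with $A=\Lambda'q^{-|I|}$, by the spread condition for $I$ and for $I\cup\{j\}$. Discard every piece that lands on an overloaded block in any of these applications.

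For each $I$ this loses at most a $2\kappa$ fraction of the weight. What remains is $(8\Lambda'/\kappa)$-spread: the bounds for sets containing $j$ have just been enforced, and the other totals have not increased.

Over all steps the fraction lost is at most $d\cdot2^{d-1}\cdot2\kappa=1/4$. Hence at least half the tuples retain weight at least $1/2$. Each tuple of blocks ends with weight at most $L=(8/\kappa)^d\Lambda q^{-d'}$, and $L\ge1$ because $E$ is nonempty.

Rescaling the tuples that retain at least $1/2$ gives a fractional assignment of them with loads at most $2L$. By the integrality of network flows there is an integral assignment with loads at most $\lceil2L\rceil\le3L$. The unassigned tuples are still $\Lambda$-spread, so $\log_2(2|E|)$ repetitions complete the assignment. □

**Lemma 5.3.** *For every integer $T\ge1$ and every $0<\varepsilon\le1$ there is a two-level wiring with fan-in $8dDn/q$ and*

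$$O\!\left(\varepsilon^{-1}\log(2T)\,\max\{Tq^{d-2},\,q^d\}\right)$$

*hidden nodes that has the following property. For every multilinear polynomial $g$ of degree at most $d$, with at most $T$ monomials and $\|g\|\le1$, the weights can be set so that $|G-g|\le\varepsilon$ on $\{0,1\}^n$.*

**Proof:** Let $\Lambda=\max\{Tq^{d-2},q^d\}$. At each $d$-tuple of blocks place $O(\varepsilon^{-1}\Lambda q^{-d}\log(2T))$ nodes. Each of them reads all the variables adjacent to any of the $d$ blocks. The fan-in follows from (a).

The constant term of $g$ goes directly into $G$. Represent each other monomial by one $d$-tuple of its variables, repeating a variable if necessary. As long as more than $T/q$ remaining tuples agree in some $d-1$ positions, remove all the tuples having those values in those positions. There are at most $q$ such removals.

The set $E_0$ of remaining tuples is $\Lambda$-spread. Indeed, the number with prescribed values on $I$ is at most $T$ if $|I|\le d-2$, at most $T/q$ if $|I|=d-1$, and at most 1 if $|I|=d$. By Lemma 5.2, each of these monomials can be given its own node, which reads its variables and computes it exactly.

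The removed monomials sum to $\sum_{\sigma\in E_1}x_\sigma L_\sigma(x)$. Here $E_1$ is a set of at most $\min(q,T)$ tuples of length $d-1$, $x_\sigma$ is the product of the variables in $\sigma$, and the $L_\sigma$ are linear with $\sum_\sigma\|L_\sigma\|\le1$.

The set $E_1$ is $q^{d-1}$-spread, since its counts are at most $q$ for $|I|\le d-2$ and at most 1 for $|I|=d-1$. Lemma 5.2 therefore assigns to each $\sigma$ a $(d-1)$-tuple of blocks $a(\sigma)$, using each such tuple $O(\log(2T))$ times. Send each variable to the block at the end of its first edge, and split $L_\sigma=\sum_aL_{\sigma,a}$ accordingly. The nodes at $(a(\sigma),a)$ read all the variables of $x_\sigma L_{\sigma,a}$.

Consider one nonzero part $L=L_{\sigma,a}$. Let $w=\|L\|$, $J=\lceil2/\varepsilon\rceil$ and $\gamma=2w/J$. Since $|L|\le w$, the function

$$-w\,x_\sigma+\gamma\sum_{j=0}^{J-1}x_\sigma\,[L>-w+j\gamma]$$

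is within $\gamma\le\varepsilon w$ of $x_\sigma L$. It is a combination of $J+1$ threshold functions. These approximations use $O(\varepsilon^{-1}\log(2T))$ nodes at each tuple of blocks, and their errors sum to at most $\varepsilon$. □

We can now describe the learner for concepts with a $(d,W)$-representation. Its updates are of the usual multiplicative kind (Littlestone, 1988; Littlestone & Warmuth, 1994). Let $F$ be the set of monomials of degree at most $d$ and their negatives, in a fixed order, so that $|F|\le2(n+1)^d$. Put

$$\varepsilon=\frac1{4W},\qquad M_0=\lfloor\varepsilon^{-2}\ln|F|\rfloor,\qquad T=\lceil2\varepsilon^{-2}(n+1)(M_0+2)\rceil.$$

**Algorithm Z.**

1. Fix the wiring of Lemma 5.3 and numbers $\xi_1,\ldots,\xi_T\in[0,1)$. Give every $\phi\in F$ weight 1.
2. Normalize the weights to obtain a distribution $\pi$. For each $r\le T$, let $\phi_r$ be the first member of $F$ at which the cumulative probability exceeds $\xi_r$.
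3. Set the network so that $G$ is within $\varepsilon$ of $g=\frac1T\sum_r\phi_r$.
4. Predict with $[G>0]$ until a mistake occurs on some $x$, and let $s=2c(x)-1$.
5. Multiply the weight of each $\phi$ by $1+\varepsilon s\phi(x)$, and return to step 2.

**Theorem 5.4.** *Fix $d\ge2$, and let $W\ge1$ and $d\le\Delta\le n$. There is a fixed two-level wiring with fan-in $\Delta$ and*

$$(W\log n)^{O(1)}\,\Phi_{d-1}(n,\Delta)$$

*hidden nodes on which a deterministic learner has mistake bound $O(W^2\log n)$ for all concepts with a $(d,W)$-representation. The wiring and the learner's constants can be chosen at random, once for all targets and sequences, with success probability at least $1/2$. Each update then takes a number of arithmetic operations polynomial in $n$ and $W$.*

**Proof:** Suppose first that $\Delta\ge8dD$, and use Algorithm Z with $q=\lceil8dDn/\Delta\rceil\le n$. Since $q=O((n/\Delta)\log n)$ and $T=O(nW^4\log n)$, Lemma 5.3 gives the stated size and fan-in. The constructions in Lemmas 5.2 and 5.3 take polynomial time.

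Choose the $\xi_r$ independently and uniformly, and write $g_\pi=\sum_\phi\pi(\phi)\phi$. For fixed $\pi$ and $x$, Hoeffding's inequality shows that $|g(x)-g_\pi(x)|>\varepsilon$ with probability at most $2e^{-T\varepsilon^2/2}$.

The distribution $\pi$ is determined by the list of labelled examples on which mistakes were made. There are at most $2^{(n+1)(M_0+1)}$ pairs consisting of an example $x$ and a list of at most $M_0$ labelled examples. With probability at least $1-2^{-n}$ the error is at most $\varepsilon$ for all these pairs. Together with the choice of the graph, this gives the stated success probability.

For such a choice, each of the first $M_0+1$ mistakes is made with $|G-g_\pi|\le2\varepsilon$. At a mistake $sG(x)\le0$, so $sg_\pi(x)\le2\varepsilon$. The total weight is therefore multiplied by $1+\varepsilon sg_\pi(x)\le e^{2\varepsilon^2}$.

Suppose that $t\le M_0+1$ mistakes have occurred. Sum the inequality $sQ(x)\ge1$ over them, where $Q$ represents the target. Since $\|Q\|\le W$, some $\phi\in F$ has $\sum s\phi(x)\ge t/W=4\varepsilon t$. Because $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the weight of this $\phi$ is at least $e^{3\varepsilon^2t}$. Hence

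$$e^{3\varepsilon^2t}\le|F|\,e^{2\varepsilon^2t},$$

which gives $t\le M_0=O(W^2\log n)$.

If $\Delta<8dD=O(\log n)$, give every monomial its own node and take $G=g_\pi$. This uses $O(n^d)=O((n/\Delta)^d\log^dn)$ nodes of fan-in $d$, and the same analysis of mistakes applies. □

**Corollary 5.5.** *Fix $\ell\ge1$, and let $m\ge2^\ell$, $k\ge1$ and $\ell+1\le\Delta\le n$. Consider deterministic learners for $P(\ell,m,k)$ on a fixed two-level wiring of fan-in $\Delta$. A mistake bound of $M$ requires*

$$\Omega\!\left(\Phi_\ell(n,\Delta)/(M+1)^2\right)$$

*hidden nodes. A mistake bound of $O(m^2k^2\log n)$ is achieved with $(mk\log n)^{O(1)}\,\Phi_\ell(n,\Delta)$ hidden nodes.*

**Proof:** The class contains the parities of $\ell+1$ variables, so Theorem 5.1 applies. By Lemma 2.1, Theorem 5.4 applies with $d=\ell+1$ and $W=O(mk)$. □

By Lemma 2.1 the upper bound also holds, with $w$ in place of $k$, when the $c_i$ are threshold functions having $(1,w)$-representations.

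## 6. Conclusion

Passing from Winnow to projection learning enlarges the network from one node to linearly many. For deterministic attribute-efficient learners this step cannot be avoided, apart from polylogarithmic factors. It is forced by every fixed function that is not a threshold function, and additional depth does not help.

The remaining resources of Algorithm Y can be reduced, and for two-level threshold networks with fixed wiring (1) says by how much. Up to factors polynomial in $m$, $k$ and $\log n$, single-literal projections need fan-in $\sqrt n$ on a network of linear size. Projections of any greater fixed length need $n$ nodes and $n^2$ wires.

Three questions remain open. We do not know whether the square in Theorem 4.3 can be removed for every $f$, and in particular for the exclusive-or of two variables. For $\ell=1$ we have shown that the number of nodes times the maximum fan-in must be about $n^{3/2}$, but we have not proved this for the number of wires when the fan-ins are unequal. Finally, Algorithm Z keeps its state outside the network and sets the weights centrally, whereas each node of Algorithm Y learns for itself. Whether a local rule can attain (1) is the question that bears most directly on the neuroidal setting.
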